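\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vvec}{\mathrm{vec}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}
\title{\bf The Tradeoff between Data and Speed in Linear Network Flows for Sylvester Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network can solve $AX+XB=C$, with $A,B,C\in\R^{n\times n}$, when the entries are spread over $p$ nodes. We optimize over all flows in which each node projects its state onto an affine subspace built from its own data. Any auxiliary variables and any data-independent positive semidefinite coupling are allowed. We require that $C$ is split among the nodes and enters linearly, and that the steady state stays within a constant factor of the solution in norm. Rates are worst-case over $\|A\|,\|B\|\le1$ with separation at least $\sigma\le1/3$. For every partition the rate is $O(\sigma^2/\Gamma^2)$, where $\Gamma$ depends only on the partition and is a version of the adversary bound from quantum query complexity. This order is attained on every connected graph when $\sigma\le\Gamma/p$, possibly with very large states. For all $\sigma\le 1/3$, the best rate over disjoint partitions with at most $s<n^2$ entries of each matrix per node has order $\sigma^2\sqrt s/n$, and an explicit flow of polynomial size attains it. This proves, for these flows, a sharp form of the tradeoff between data and speed conjectured by Deng, Hong, Anderson and Shi. Square blocks, stripes and typical random partitions with $p\le\sqrt n$ have optimal rates of order $\sigma^2/\sqrt p$, $\sigma^2/p$ and $\sigma^2/p^2$. In all these cases, allowing nonsymmetric and time-varying couplings with bounded overshoot changes the optimal order to its square root.
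\end{abstract}

\textbf{Keywords:} Distributed algorithms; Sylvester equations; data partitions; convergence rate; adversary bound.

\section{Introduction}
In distributed computation over multi-agent networks, each node knows a piece of a problem and the nodes must solve the whole problem by exchanging states. Smaller pieces make each node cheaper. A basic design question is how much speed is lost by making them smaller, and whether their shape matters.

For a linear algebraic equation split by rows, the standard solvers combine a consensus term with a projection onto the local solution set \cite{MLM,SAH}. Block partitions can be treated with auxiliary conservation variables \cite{WMA}, and momentum accelerates projection consensus \cite{ALAH}. The large-gain rate of a dissipative quantum network flow was recently analyzed in \cite{JRWS}. These works study particular algorithms. The lower bounds of \cite{SBBLM} cover a whole class of algorithms, in terms of the conditioning and the graph. They do not compare different ways of splitting the same data.

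Matrix equations can be split in many more ways \cite{ZLHC}. For the Sylvester equation $AX+XB=C$, Deng, Hong, Anderson and Shi \cite{DHAS} designed flows for several partitions, including an augmented flow with auxiliary variables. They showed that the rate of the ``consensus $+$ projection'' flow has a finite limit as the coupling gain grows, whatever the graph. From simulations, they conjectured a tradeoff between the amount of local data and the convergence speed of distributed algorithms. They also raised the question of the best partition \cite[Examples 2, 3 and Remark 2]{DHAS}.

The rate of one flow cannot settle these questions, since other auxiliary variables might give a faster flow. In this paper we optimize over all auxiliary variables and couplings. We consider linear flows with unit local gain in which $C$ is split among the nodes and acts as an input, and whose steady state is comparable to the solution in norm. Rates are worst-case over equations with $\|A\|,\|B\|\le1$ and separation at least $\sigma\le1/3$. The first three results concern positive semidefinite couplings.
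\begin{itemize}
\item[(i)] [General partition] Each partition among $p$ nodes has a constant $\Gamma$ such that every flow has rate $O(\sigma^2/\Gamma^2)$. When $\sigma\le\Gamma/p$, a flow of finite dimension attains this order on any connected graph.
\item[(ii)] [Block partition] Among disjoint partitions with at most $s<n^2$ entries of each matrix per node, the best rate has order $\sigma^2\sqrt s/n$, and square blocks attain it. Every partition admits a rate of order $\sigma^2/n$, even with a single entry of each matrix per node.
\item[(iii)] [Random partition] With high probability, a random partition has optimal rate of order $\sigma^2/\min\{p^2,n\}$. No partition among $p$ nodes has a smaller order.
\item[(iv)] [General coupling] With nonsymmetric or time-varying couplings and bounded overshoot, the rate is $O(\sigma/\Gamma)$. This is attained in each of the cases settled above.
\end{itemize}

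The method comes from quantum query complexity, with one node playing the role of one query. Up to a factor of two, $\Gamma$ is a relative $\gamma_2$-norm in the sense of Belovs \cite{Bel}, the operator form of the general adversary bound \cite{HLS,LMRSS}. The passage between such factorizations and pairs of subspaces is Reichardt's span program duality \cite{Rei}. That duality controls only an effective spectral gap, which is weaker than a true gap (see \cite{IJ}). We need a true gap, exact solutions, finite dimension and uniformity over a continuum of data, and we obtain them by damping the span program and then cancelling the error. Our lower estimates of $\Gamma$ adapt the arguments of \cite{BBBV,Amb}. The value $\Gamma\asymp\sqrt n$ for single entries parallels the bounds for implementing a black-box unitary \cite{BC,Low}. The flows here are classical, and no theorem about quantum computation is used in the proofs.

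Section \ref{sec:def} sets up the problem. Sections \ref{sec:gen}, \ref{sec:block} and \ref{sec:rand} treat general, block and random partitions. Section \ref{sec:dir} treats general couplings, and Section \ref{sec:con} concludes. Appendix \ref{app:pre} develops the tools for building flows, and the later appendices contain the proofs.

{\em Notation}: $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A \emph{contraction} is a real matrix of spectral norm at most one. We write $\col\{\cdot\}$ for a vertical stack, $\vvec$ for vectorization, $M^\dag$ for the pseudoinverse, $e_i$ for a coordinate vector, and $\Pp_\E$ for the orthogonal projection onto an affine subspace $\E$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants only. The communication graph $\G$ is connected and undirected, with nodes $1,\dots,p$.

\section{Problem Definition}\label{sec:def}
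\subsection{Matrix Equation}
Put $u=(A,B)$, $c=\vvec(C)$ and $H_u=I_n\otimes A+B^T\otimes I_n$. The equation
\begin{equation}\label{eq:syl}
AX+XB=C,\qquad A,B,C\in\R^{n\times n},
\end{equation}
reads $H_u\vvec(X)=c$. The smallest singular value of $H_u$ is called the separation. We let $C$ be arbitrary and take $u$ in
\[
\U_\sigma=\{(A,B):\ \|A\|\le1,\ \|B\|\le1,\ H_u\text{ is invertible},\ \|H_u^{-1}\|\le1/\sigma\}.
\]

\subsection{A Motivating Example}
Suppose that three large matrices must be stored on $p$ processors. We may cut them into horizontal stripes, cut them into square blocks, or send each entry to a random processor. In each layout a processor holds about $3n^2/p$ numbers. Typically none of them holds a complete scalar equation of \eqref{eq:syl}, so auxiliary variables are needed. To compare the layouts, we must therefore find the best choice of auxiliary variables for each.

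\subsection{Problem of Interest}
A \emph{partition} $\pi$ gives node $k$ the entries of $A,B,C$ in sets of positions $S_k^A,S_k^B,S_k^C$. Every entry has at least one holder. We call $\pi$ \emph{disjoint} if every entry has exactly one. The following is assumed throughout.

\begin{assum}\label{as}
We have $n\ge2$ and $0<\sigma\le1/3$. Each entry of $C$ has exactly one holder, and no node holds all of $C$.
\end{assum}

Entries of $A$ and $B$ may have several holders. Let $u_k$ be the entries of $A,B$ held by node $k$, and let $\Pi_k$ be the coordinate projector of $\R^{n^2}$ onto $S_k^C$. Node $k$ has a state $y_k$ of any finite dimension and an affine subspace
\[
\E_k=\{y_k:\ J_k(u_k)y_k=Q_k(u_k)\Pi_kc\},
\]
where $J_k$ is an orthogonal projector and $J_kQ_k=Q_k$. The dependence on $u_k$ is arbitrary and need not be continuous. A \emph{projection flow} is
\begin{equation}\label{eq:flow}
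\dot y_k=-K\sum_{l=1}^pL_{kl}y_l+\Pp_{\E_k}(y_k)-y_k,\qquad k=1,\dots,p,
\end{equation}
together with a linear output $Oy$, where $y=\col\{y_k\}$. Here $K>0$, the matrix $L=[L_{kl}]$ is symmetric positive semidefinite, and $L_{kl}=0$ for distinct non-adjacent nodes. The design may depend on $n,\pi,\sigma,\G$, but $L$ and $O$ do not depend on the data. In compact form,
\[
\dot y=-(KL+J(u))y+Q(u)c,\qquad J=\diag\{J_k\},\quad Q=\col\{Q_k\Pi_k\}.
\]

Write $\Sg=\ker L$ and $\E(u,c)=\E_1\times\dots\times\E_p$. The flow \emph{solves} \eqref{eq:syl} if, for all $u\in\U_\sigma$ and all $c$,
\begin{equation}\label{eq:solves}
\Sg\cap\E(u,c)\ne\emptyset,\qquad Oy=H_u^{-1}c\quad\text{for all }y\in\Sg\cap\E(u,c).
\end{equation}
Every trajectory then converges to a point of this intersection. The exponential rate is the least positive eigenvalue of $KL+J(u)$. Let $r(K)$ be its infimum over $\U_\sigma$. The \emph{rate} of the flow is $r=\sup_Kr(K)$. As in \cite{DHAS}, the projection has unit gain and the coupling gain is free.

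The \emph{overhead} of the flow is the least $\rho$ such that
\begin{equation}\label{eq:over}
\|O\|\,\dist\big(0,\Sg\cap\E(u,c)\big)\le\rho\,\|H_u^{-1}c\|\qquad\text{for all }u\in\U_\sigma\text{ and all }c.
\end{equation}
It compares the steady state with the solution that it encodes, and it does not depend on the unit in which $y$ is measured. In the ``consensus $+$ projection'' flow, each node holds a copy of $X$ and $O$ takes their average, so $\rho=1$.

\medskip
\noindent\textbf{Problem:} Find $r^*(\pi,\sigma)$, the supremum of the rates of all projection flows that solve \eqref{eq:syl} with overhead at most $2$.
\medskip

Our estimates are uniform in $\G$. Replacing $2$ by a larger constant changes them only by constant factors.

\section{General Partition}\label{sec:gen}
\subsection{The Partition Constant}
Let $S=(S_1,\dots,S_p)$ cover the positions of an $n\times n$ matrix. A \emph{local factorization} assigns to every $n\times n$ contraction $E$ matrices $W_k(E),Y_k(E)\in\R^{d_k\times n}$, with $d_k$ finite and fixed, such that
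\begin{equation}\label{eq:fact}
E-E'=\sum_{k=1}^pW_k(E)^TY_k(E')
\end{equation}
for all contractions $E,E'$, and the $k$-th term vanishes whenever $E$ and $E'$ agree on $S_k$. With $W=\col\{W_k\}$ and $Y=\col\{Y_k\}$, its \emph{cost} is $\sup_E\|W(E)\|\cdot\sup_E\|Y(E)\|$. Let $\Gamma(S)$ be the infimum of the costs, and put
\[
\Gamma=\Gamma(\pi)=\max\{\Gamma(S^A),\Gamma(S^B)\}.
\]

Costs add when expressions of the form $\sum_kW_k^TY_k$ are added: rescale each so that its two suprema are equal, and stack the factors. For example, assign each position to one of its holders and write
\[
E-E'=\sum_{i,j}(E_{ij}e_i)e_j^T-\sum_{i,j}e_i(E'_{ij}e_j^T).
\]
Each sum costs at most $\sqrt n$, so $\Gamma(S)\le2\sqrt n$. Taking $E=-E'=I$ gives $\Gamma(S)\ge2$. Transposing \eqref{eq:fact} and exchanging $E,E'$ shows that transposing all the sets $S_k$ preserves $\Gamma(S)$.

\subsection{Convergence Rate Limitation}
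\begin{thm}\label{thm:gen}
Let Assumption \ref{as} hold. For every partition $\pi$ and connected graph $\G$, the following statements hold.
\begin{itemize}
\item[(i)] Every projection flow that solves \eqref{eq:syl} with overhead $\rho$ has rate
\[
r\le\Big(\frac{88\,\rho\,\sigma}{\Gamma}\Big)^2 .
\]
\item[(ii)] Some projection flow solves \eqref{eq:syl} with overhead at most $2$ and rate $r\gtrsim(\Gamma/\sigma+p)^{-2}$.
\end{itemize}
Consequently, if $\sigma\le\Gamma/p$, and in particular if $\sigma\le1/p$, then
\[
r^*(\pi,\sigma)\asymp\frac{\sigma^2}{\Gamma(\pi)^2}.
\]
\end{thm}
The proof is in Appendix \ref{app:gen}.

\begin{rem}
In this range the conditioning and the partition enter the optimal rate as separate factors. Neither the graph nor the way in which $C$ is split affects its order.
\end{rem}

\begin{rem}
The flow in (ii) contains a table of exponential size. Its purpose is to show that (i) cannot be improved. For an arbitrary partition we do not determine $r^*$ when $\sigma>\Gamma/p$. The next two sections have no such restriction.
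\end{rem}

\section{Block Partition}\label{sec:block}
\subsection{Block Partition}
[$a_1\times a_2$ Block Partition] Split the row indices into $a_1$ nonempty groups and the column indices into $a_2$ nonempty groups, with $p=a_1a_2\ge2$. Node $(i,j)$ holds the blocks $A_{ij},B_{ij},C_{ij}$.

The \emph{load} of a partition is the largest number of entries of one matrix held by one node.

\subsection{``Scaled Consensus $+$ Conservation $+$ Projection'' Flow}
We describe the flow when rows and columns are split into the same $a$ equal groups. Let $X_{j\cdot}$ and $X_{\cdot i}$ denote a block row and a block column. Node $(i,j)$ stores $X_{ij}$ and auxiliary matrices $F_{ij},T_{ij},F'_{ij},T'_{ij},V_{ij}$. It projects onto
\[
T_{ij}=\sqrt a\,A_{ij}F_{ij},\qquad T'_{ij}=\sqrt a\,F'_{ij}B_{ij},\qquad V_{ij}=C_{ij}.
\]
The coupling $L$ penalizes violations of the data-independent relations
\[
F_{ij}=\frac{X_{j\cdot}}{\sqrt a},\qquad F'_{ij}=\frac{X_{\cdot i}}{\sqrt a},\qquad
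V_{ij}=\sum_l(T_{il})_{\cdot j}+\sum_l(T'_{lj})_{i\cdot}.
\]
The factor $1/\sqrt a$ gives the $a$ copies of a block row the total norm of one copy. The auxiliary variables are finally multiplied by absolute constants to bring the overhead below $2$. On a complete graph each node stores $O(n^2/a)$ numbers. Other graphs need relay variables, which are given in Lemma \ref{lem:flow}.

\begin{thm}\label{thm:block}
Let Assumption \ref{as} hold. On every connected graph, the following statements hold.
\begin{itemize}
\item[(i)] The $a_1\times a_2$ Block Partition has $r^*\asymp\sigma^2/\max\{a_1,a_2\}$.
\item[(ii)] Let $1\le s<n^2$. Every disjoint partition of load at most $s$ satisfies
\[
r^*(\pi,\sigma)\lesssim\frac{\sigma^2\sqrt s}{n},
\]
and a block partition of load at most $s$ attains this order.
\item[(iii)] Every partition has $r^*\gtrsim\sigma^2/n$. If $A$ or $B$ has a row or column in which no node holds two entries, then $r^*\asymp\sigma^2/n$.
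\end{itemize}
These lower bounds on $r^*$ are attained by flows of dimension polynomial in $n$ and $p$.
\end{thm}
The proof is in Appendix \ref{app:block}. The counting step behind (ii) is familiar from communication bounds for matrix multiplication \cite{ITT}.

\subsection{Examples}
\noindent{\bf Example 1.} In the $B$-$C$ Column Partition of \cite{DHAS}, node $i$ holds $A$ and the $i$-th columns of $B,C$. By (iii), $r^*\asymp\sigma^2/n$. Let $H_i$ be the $i$-th block row of $H_u$. The ``consensus $+$ projection'' flow has limiting rate $\lambda_{\min}(\frac1n\sum_iH_i^\dag H_i)$ \cite[Theorem 1]{DHAS}. This is at least $\sigma^2/(4n)$, because $H_i^\dag H_i\succeq H_i^TH_i/4$. So no augmentation of bounded overhead improves its worst-case order.

\medskip
\noindent{\bf Example 2.} In the full row/column, higher-resolution and clustering partitions of \cite{DHAS}, each node holds entries from only one column of $B$. All three have $r^*\asymp\sigma^2/n$. The $n^2$-node flow of \cite{DHAS} has rate at most $1/n^2$, since its limiting matrix has size $n^2$ and trace one. For fixed $\sigma$, this additional loss of a factor $n$ can thus be removed without changing the partition. When $n$ is a square, $n$ nodes with square blocks do better still, with $r^*\asymp\sigma^2/\sqrt n$.

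\section{Random Partition}\label{sec:rand}
[Random Partition] Each entry of $A,B,C$ is given independently to a uniformly random node.

\begin{thm}\label{thm:rand}
Under Assumption \ref{as}, every partition among $p$ nodes has $r^*\gtrsim\sigma^2/\min\{p^2,n\}$. With probability tending to one as $n\to\infty$, uniformly in $p\ge2$, the Random Partition has
\[
r^*(\pi,\sigma)\asymp\frac{\sigma^2}{\min\{p^2,n\}}\qquad\text{for all }0<\sigma\le1/3.
\]
\end{thm}
The proof is in Appendix \ref{app:rand}. The flow giving $\sigma^2/p^2$ again uses a large table.

\medskip
\noindent{\bf Example 3.} Return to the motivating example, with $p$ a square and $4\le p\le\sqrt n$. Square blocks, stripes and a typical random layout have optimal rates of order
\[
\sigma^2/\sqrt p,\qquad\sigma^2/p,\qquad\sigma^2/p^2,
\]
respectively, although their loads have the same order.

\section{Directed and Switching Couplings}\label{sec:dir}
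We now drop symmetry and time invariance. A \emph{general flow} is
\begin{equation}\label{eq:genflow}
\dot y=-L(t)y+R(t)\big(\Pp_{\E(u,c)}(y)-y\big),\qquad\|R(t)\|\le1,
\end{equation}
where $L(t),R(t)$ are any piecewise continuous matrices independent of the data. This form allows directed and switching networks, integral action and momentum. Put $\Sg=\bigcap_t\ker L(t)$, and keep the definitions \eqref{eq:solves} and \eqref{eq:over}. The flow has \emph{rate} $r$ with \emph{overshoot} $\beta$ if
\begin{equation}\label{eq:beta}
\|Oy(t)-H_u^{-1}c\|\le\beta\|O\|e^{-r(t-t_0)}\|y(t_0)-y^*\|
\end{equation}
for all $u\in\U_\sigma$, all $c$, all trajectories, all $t\ge t_0\ge0$ and all $y^*\in\Sg\cap\E(u,c)$.

\begin{thm}\label{thm:dir}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[(i)] Every general flow that solves \eqref{eq:syl} with overhead $\rho$ and overshoot $\beta$ has rate $r\le88\beta\rho\sigma/\Gamma$.
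\item[(ii)] In each case where Theorems \ref{thm:gen}--\ref{thm:rand} determine the order of $r^*$, the best rate of general flows with $\rho,\beta\le2$ has order $\sqrt{r^*}\asymp\sigma/\Gamma$. A time-invariant flow attains it on every connected graph.
\end{itemize}
\end{thm}
The proof is in Appendix \ref{app:dir}. In particular, the tradeoff persists: over disjoint partitions of load at most $s<n^2$, the best rate has order $\sigma(s/n^2)^{1/4}$.

\section{Conclusion}\label{sec:con}
For linear network flows of bounded overhead, one constant of the data partition limits the convergence rate, and it determines the optimal order when the separation is small enough. For disjoint partitions, the best rate of a projection flow grows as the square root of the load. Three questions remain open: the rate of an arbitrary partition when $\sigma>\Gamma/p$, the rate of an arbitrary partition under a polynomial bound on the dimension, and the sharp tradeoff for overlapping partitions. Nonlinear schemes, which can pass the data themselves through the states, are outside our bounds.

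\bigskip
\noindent{\bf\Large Appendices}
\appendix

\section{Preliminaries}\label{app:pre}
Fix a cover $S$, and let $F(E)$ be an $n\times n$ matrix depending on the contraction $E$. A \emph{realization} of $F$ consists of a fixed subspace $\T$ of triples $(x,w,z)$, where $x,w\in\R^n$ and $z=\col\{z_1,\dots,z_p\}$ has finite dimension, and subspaces $\V(E)=\bigoplus_k\V_k(E)$ for $z$. The subspace $\V_k(E)$ depends only on the entries of $E$ in $S_k$. We require constants $\alpha,\alpha',\tau$ such that, for every $E$:
\begin{itemize}
\item[(R1)] for every $x$ there is $z\in\V(E)$ with $(x,F(E)x,z)\in\T$ and $\|z\|\le\alpha\|x\|$;
\item[(R2)] if $(0,w,z)\in\T$ and $\delta=\dist(z,\V(E))$, then $\|w\|\le\alpha'\delta$ and $\|z\|\le\tau\delta$.
\end{itemize}
We call $\alpha\alpha'$ the \emph{cost} and $\tau$ the \emph{slack}; both are understood as upper bounds. Rescaling $z$ makes $\alpha$ any positive number and preserves the cost and the slack. Subtracting the triple in (R1) shows that every $(x,w,z)\in\T$ satisfies
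\begin{equation}\label{eq:R}
\|w-F(E)x\|\le\alpha'\delta,\qquad\|z\|\le\alpha\|x\|+\tau\delta,\qquad\delta=\dist(z,\V(E)).
\end{equation}

Part (ii) of the next lemma is the clock construction of Feynman and Kitaev \cite{KSV}.

\begin{lem}\label{lem:rules}
(i) If $F_i$ has a realization of cost $\gamma_i$ and slack $\tau_i$, then a finite sum $\sum_it_iF_i$ has one of cost $\sum_i|t_i|\gamma_i$ and slack $\max_i\tau_i$.

(ii) Let $F=M_m\cdots M_1$, where each $M_t$ is a contraction of fixed size that depends only on the entries held by one node. Then $F$ has a realization of cost $2m$ and slack $2m$.
\end{lem}
\begin{proof}
(i) Scaling $w$ handles the factors $t_i$, so take $t_i=1$. Rescale so that $\alpha_i=\alpha_i'=\sqrt{\gamma_i}$. Use a common $x$, add the vectors $w$, and stack the vectors $z$. The Cauchy--Schwarz inequality gives (R1) and (R2) with $\alpha=\alpha'=(\sum_i\gamma_i)^{1/2}$.

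(ii) Give the node that knows $M_t$ a pair $(\xi_t,\xi_t')$ with the local constraint $\xi_t'=M_t\xi_t$. Define $\T$ by $\xi_1=x$, $\xi_{t+1}=\xi_t'$ and $w=\xi_m'$. Then (R1) holds with $\alpha=\sqrt{2m}$. If the $t$-th pair has distance $\delta_t$ from its constraint, then $\|\xi_t'-M_t\xi_t\|\le\sqrt2\delta_t$. For $x=0$, each of the $2m$ vectors therefore has norm at most $\sqrt2\sum_t\delta_t\le\sqrt{2m}\,\delta$. This gives (R2).
\end{proof}

\begin{lem}\label{lem:flow}
Suppose that $F(E)=E$ has a realization of cost $\gamma\ge1$ and slack $\tau\ge1$ for the cover $S^A$, and also for the transpose of $S^B$. Then on any connected graph some projection flow solves \eqref{eq:syl} with overhead at most $2$ and
\[
L+J(u)\succeq\mu^2I\quad\text{for all }u\in\U_\sigma,\qquad\mu\asymp(\gamma/\sigma+\tau)^{-1}.
\]
Moreover, $L=N^TN$, where each row of $N$ involves one node or two adjacent nodes. The dimension is polynomial in $n$, $p$ and the dimensions of the realizations.
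\end{lem}
\begin{proof}
Rescale both realizations so that $\alpha=1/2$ and $\alpha'=2\gamma$. Consider states $y=(X,Z^A,Z^B,V)$. Let $\Sg_0$ consist of those for which there are matrices $U,U'$ with $U+U'=4V$ and
\[
(Xe_l,Ue_l,Z^Ae_l)\in\T^A,\qquad(X^Te_l,U'^Te_l,Z^Be_l)\in\T^B,\qquad l=1,\dots,n.
\]
Node $k$ stores its blocks of $Z^A,Z^B$ and the entries of $X,V$ in $S_k^C$. Its local constraints say that the columns of its blocks lie in $\V_k^A(A)$ and $\V_k^B(B^T)$, and that $V=C/4$ on $S_k^C$. The output is $\vvec(X)$, so $\|O\|=1$.

If $X$ solves \eqref{eq:syl}, then $\|C\|_F\le2\|X\|_F$. By (R1), $X$ extends to a point of $\Sg_0\cap\E(u,c)$ with $\|y\|^2\le\frac74\|X\|_F^2$.

Now take any $y\in\Sg_0$ and put $\delta=\|J(u)y\|$. Then $\|V\|_F\le\delta$. By \eqref{eq:R}, both $\|U-AX\|_F$ and $\|U'-XB\|_F$ are at most $2\gamma\delta$. Hence $\sigma\|X\|_F\le\|AX+XB\|_F\le8\gamma\delta$, and
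\begin{equation}\label{eq:T}
\|y\|\le2\|X\|_F+3\tau\delta\le T\|J(u)y\|,\qquad T=16\gamma/\sigma+3\tau.
\end{equation}
In particular, $\Sg_0\cap\E(u,c)$ is a single point.

To impose $\Sg_0$ over $\G$, give node $k$ a relay variable $v_k$ of the same dimension as $y$, unconstrained in $\E_k$. Require $v_k=v_l$ on every edge, require the $k$-th block of $v_k$ to equal $y_k/\sqrt p$, and require $v_1\in\Sg_0$. Let $N$ be the matrix of these equations, scaled so that the positive eigenvalues of $L=N^TN$ are at least one. Then
\[
\ker L=\{(y,y/\sqrt p,\dots,y/\sqrt p):y\in\Sg_0\}.
\]
Norms on this subspace grow by a factor $\sqrt2$. So the overhead is at most $\sqrt{7/2}<2$, and \eqref{eq:T} holds on $\ker L$ with $\sqrt2T$ in place of $T$.

Split an arbitrary enlarged state as $y=y^0+y^1$, with $y^0\in\ker L$ and $y^1\perp\ker L$. Then $\|y^0\|\le\sqrt2T(\|Jy\|+\|y^1\|)$, and so
\[
\|y\|^2\le(4T^2+1)\big(\|Jy\|^2+\|y^1\|^2\big)\le(4T^2+1)\,y^T(L+J)y.
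\]
Take $\mu=(4T^2+1)^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
\subsection{Key Lemmas}
The first lemma extracts a factorization from a flow. It applies to both \eqref{eq:flow} and \eqref{eq:genflow}. By changing the unit of $y$, we may assume $\|O\|=1$.

\begin{lem}\label{lem:extract}
Suppose that a flow with $\|O\|=1$ solves \eqref{eq:syl} with overhead $\rho$. Suppose also that for every $u\in\U_\sigma$ there is a matrix $\Omega(u)=\col\{\Omega_k(u)\}$ with
\begin{equation}\label{eq:wit}
J(u)\Omega(u)=\Omega(u),\qquad\|\Omega(u)\|\le\omega,\qquad\Omega(u)^Ty=Oy\quad(y\in\Sg).
\end{equation}
Then $\Gamma\le88\,\sigma\omega\rho$.
\end{lem}
\begin{proof}
{\bf Step 1:} We derive a local identity. The point of least norm in $\Sg\cap\E(u,c)$ is linear in $c$. Write it as $Z(u)c=\col\{Z_k(u)c\}$. By \eqref{eq:wit},
\[
H_u^{-1}c=\Omega(u)^TJ(u)Z(u)c=\sum_k\Omega_k(u)^TQ_k(u_k)\Pi_kc.
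\]
Replacing $c$ by $\Pi_kc$ gives $\Omega_k(u)^TQ_k(u_k)\Pi_k=H_u^{-1}\Pi_k$. If $v\in\U_\sigma$ and $v_k=u_k$, then $J_k(u_k)Z_k(v)=Q_k(u_k)\Pi_k$. Therefore
\begin{equation}\label{eq:loc}
\Omega_k(u)^TZ_k(v)=H_u^{-1}\Pi_k\qquad\text{whenever }u_k=v_k.
\end{equation}

{\bf Step 2:} We construct test equations. For a coordinate projector $P$ of $\R^n$, put $P'=I-P$. For a contraction $E$, put
\[
A_E=\tfrac12P+\tfrac12P'EP+2\sigma P',\qquad\text{so that}\qquad
A_E^{-1}=2P-\tfrac1{2\sigma}P'EP+\tfrac1{2\sigma}P'.
\]
Since $\sigma\le1/3$, we have $\|A_E\|^2\le\frac12+4\sigma^2\le1$ and $\|A_E^{-1}\|^2\le4+\frac1{2\sigma^2}\le\sigma^{-2}$. Thus $(A_E,0)\in\U_\sigma$. Transposing \eqref{eq:syl} exchanges the roles of $A$ and $B$, and of rows and columns, and preserves $\rho$ and $\omega$.

{\bf Step 3:} We prove $\sigma\omega\rho\ge1/4$. By Assumption \ref{as}, two entries of $C$ in one row or column have different holders. After transposing if necessary, let them be $(i,l)$ and $(j,l)$, and let $k$ hold $(i,l)$. Take $P'=e_ie_i^T$, $E=e_ie_j^T$, $u=(A_E,0)$ and $C=\frac12(e_i+e_j)e_l^T$. The solution is $e_je_l^T$, so $\|Z(u)c\|\le\rho$. By \eqref{eq:loc},
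\[
\frac1{4\sigma}=\|H_u^{-1}\Pi_kc\|=\|\Omega_k(u)^TZ_k(u)c\|\le\omega\rho.
\]

{\bf Step 4:} We factor an off-diagonal block. Fix $P$. Let $u=(A_E,0)$, $v=(A_{E'},0)$ and $\iota x=\vvec(xe_1^T)$. Put
\[
D_k=\big(\Omega_k(u)^TZ_k(v)-H_u^{-1}\Pi_k\big)\,\iota A_{E'}P.
\]
If $E,E'$ agree on $S_k^A$, then $u_k=v_k$, and $D_k=0$ by \eqref{eq:loc}. Since $\Omega(u)^TZ(v)=OZ(v)=H_v^{-1}$,
\[
\sum_kD_k=\iota A_E^{-1}(A_E-A_{E'})P=\frac1{4\sigma}\,\iota P'(E-E')P.
\]
So $P'(E-E')P=\sum_k4\sigma\iota^TD_k$. This is the difference of two expressions of the form $\sum_kW_k(E)^TY_k(E')$.

In the first, the stacked factors are $4\sigma\Omega(u)\iota$ and $Z(v)\iota A_{E'}P$. Their norms are at most $4\sigma\omega$ and $\rho$, because $H_v^{-1}\iota A_{E'}P=\iota P$. In the second, they are $\col\{4\sigma\Pi_kH_u^{-T}\iota\}$ and $\col\{\Pi_k\iota A_{E'}P\}$, with norms at most $4$ and $1$. The total cost is at most $4\sigma\omega\rho+4$.

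{\bf Step 5:} The off-diagonal part of $E-E'$ is four times the average of $P'(E-E')P$ over all $2^n$ projectors $P$. For the diagonal part, assign each diagonal position to one holder, and let $P_k$ project onto the indices assigned to $k$. If $E_d$ denotes the diagonal part of $E$, then
\[
E_d-E'_d=\sum_k\big[(E_dP_k)P_k-P_k(P_kE'_d)\big].
\]
This has cost at most $2$, and its $k$-th term vanishes when $E,E'$ agree on $S_k^A$. By Step 3,
\[
\Gamma(S^A)\le16\sigma\omega\rho+18\le88\sigma\omega\rho.
\]
Transposition gives the same bound for $\Gamma(S^B)$.
\end{proof}

The next lemma turns a factorization into a realization of a nearby map, with controlled slack.

\begin{lem}\label{lem:damp}
Suppose that $S$ has a local factorization of cost $\gamma$, and let $0<\eta\le1$. There is a map $F$ with $\|F(E)-E\|\le\eta\gamma$ for all contractions $E$ that has a realization of cost $6\gamma$ and slack $3/\eta$.
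\end{lem}
\begin{proof}
Rescale so that $\|Y(E)\|\le1$ and $\|W(E)\|\le\gamma$. Consider the span of the columns of all $Y_k(E')$ such that $E'$ agrees with $E$ on $S_k$. Let $J_k$ project onto its orthogonal complement, and put $J=\diag\{J_k\}$. Then $J_k$ depends only on the entries of $E$ in $S_k$. Also $JY(E)=0$ and $JW(E)=W(E)$.

Let $\T_1$ be the span of all triples $(x,E'x,Y(E')x)$, over all $x$ and all contractions $E'$. By \eqref{eq:fact} and linearity,
\begin{equation}\label{eq:span}
Ex-w=W(E)^TJz\qquad\text{for all }(x,w,z)\in\T_1.
\end{equation}
Put $\T_0=\{z:(0,w,z)\in\T_1\text{ for some }w\}$ and $D=\eta(I-J)+\eta^{-1}J$. We use the auxiliary variable $\zeta=(z,\lambda)$ and the subspaces
\[
\T=\{(x,w,\zeta):(x,w,z)\in\T_1,\ \lambda\perp\T_0\},\qquad\V(E)=\{\zeta:\lambda=Dz\}.
\]
The second is local because $D$ is block diagonal.

Given $x$, let $z$ minimize $z^TDz$ over $Y(E)x+\T_0$. The minimizer is unique and linear in $x$, and $\lambda=Dz$ is orthogonal to $\T_0$. The vector $w$ with $(x,w,z)\in\T_1$ is determined by \eqref{eq:span}; define $F(E)x=w$. Comparison with $Y(E)x$ gives $z^TDz\le\eta\|x\|^2$. Since $\eta I\preceq D\preceq\eta^{-1}I$ and $D\succeq\eta^{-1}J$,
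\[
\|z\|\le\|x\|,\qquad\|\lambda\|\le\|x\|,\qquad\|Jz\|\le\eta\|x\|.
\]
So (R1) holds with $\alpha=\sqrt2$, and \eqref{eq:span} gives $\|F(E)-E\|\le\eta\gamma$.

For (R2), let $(0,w,\zeta)\in\T$, so that $z^T\lambda=0$. Let $\zeta'=(z',\lambda')$ be the projection of $\zeta$ onto $\V(E)$, and put $\delta=\|\zeta-\zeta'\|$. Both eigenvalues $d$ of $D$ satisfy $d\ge\frac\eta2(1+d^2)$. Hence
\[
\frac\eta2\big(\|\zeta\|^2-\delta^2\big)=\frac\eta2\|\zeta'\|^2\le z'^T\lambda'-z^T\lambda\le\frac12\|\zeta'-\zeta\|\,\|\zeta'+\zeta\|\le\delta\|\zeta\|.
\]
As $\delta\le\|\zeta\|$, this gives $\|\zeta\|\le3\delta/\eta$. Next, $Jz'=\eta J\lambda'$, so $\|Jz\|\le\delta+\eta\|\zeta\|\le4\delta$. By \eqref{eq:span}, $\|w\|\le4\gamma\delta$. The cost is $4\sqrt2\gamma\le6\gamma$.
\end{proof}

The error will be cancelled with a table. Let $\hat E$ be obtained by rounding each entry of $E/2$ to a nearest multiple of $1/(np)$, with a fixed rule for ties. Then $\|E-2\hat E\|_F\le1/p$. So $\hat E$ is a contraction, it takes finitely many values, and node $k$ knows its entries in $S_k$.

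\begin{lem}\label{lem:table}
(i) Any map of the form $E\mapsto\Psi(\hat E)$ with $\|\Psi(\hat E)\|\le g$ has a realization of cost $6pg$ and slack $6p$.

(ii) The map $E\mapsto E-2\hat E$ has a realization of cost $2$ and slack $2$.
\end{lem}
\begin{proof}
(i) Let $b_k$ be the restriction of $\hat E$ to $S_k$. It ranges over a finite set, which we use to index coordinate vectors $e_{b_k}$. Apply the isometries $\xi\mapsto\xi\otimes e_{b_k}$ for $k=1,\dots,p$. Next apply the fixed block-diagonal contraction whose block at $(b_1,\dots,b_p)$ is $\Psi(\hat E)/g$, or zero if no $\hat E$ has these restrictions. Finally apply the transposes of the $p$ isometries in reverse order. The product is $\Psi(\hat E)/g$. Use Lemma \ref{lem:rules} with $m=2p+1\le3p$.

(ii) Assign each position to one holder. This writes $E-2\hat E$ as a sum of $p$ matrices, each known to one node and of norm at most $1/p$. Use Lemma \ref{lem:rules} with $m=1$.
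\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}
(i) Assume $\|O\|=1$, and fix $K$ with $r(K)>0$. Put $M=KL+J(u)$. Its kernel is $\Sg\cap\E(u,0)$, on which $O$ vanishes. Hence $O=OM^\dag M$, and $Oy=OM^\dag J(u)y$ for $y\in\Sg$. The matrix $\Omega(u)=J(u)M^\dag O^T$ satisfies
\[
\Omega^T\Omega=OM^\dag JM^\dag O^T\preceq OM^\dag O^T\preceq r(K)^{-1}I.
\]
So \eqref{eq:wit} holds with $\omega=r(K)^{-1/2}$. Apply Lemma \ref{lem:extract} and take the supremum over $K$.

(ii) Let $S$ be $S^A$ or the transpose of $S^B$. Take a local factorization of cost $\gamma\le2\Gamma$, and let $F$ be given by Lemma \ref{lem:damp} with $\eta=1/p$. Write
\[
E=2F(\hat E)+2\big(\hat E-F(\hat E)\big)+(E-2\hat E).
\]
Rounding is local, so $E\mapsto F(\hat E)$ has a realization of cost $6\gamma$ and slack $3p$. The difference $\hat E-F(\hat E)$ has norm at most $\gamma/p$, so Lemma \ref{lem:table} realizes it with cost $6\gamma$ and slack $6p$. By Lemmas \ref{lem:rules} and \ref{lem:table}(ii), the map $E\mapsto E$ has a realization of cost $24\gamma+2\lesssim\Gamma$ and slack $6p$. Lemma \ref{lem:flow} completes the proof. \hfill$\Box$

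\section{Proof of Theorem \ref{thm:block}}\label{app:block}
\subsection{Preliminary Lemmas}
\begin{lem}\label{lem:line}
If a row or column contains $m$ positions, no two of which lie in the same $S_k$, then $\Gamma(S)^2\ge m$.
\end{lem}
\begin{proof}
By transposition, let the positions lie in column $j$. Take a local factorization with $\|W\|\le\gamma$ and $\|Y\|\le1$. For each chosen position $(i,j)$, take the $(i,j)$ entry of \eqref{eq:fact} with $E=e_ie_j^T$ and $E'=0$. The Cauchy--Schwarz inequality gives
\[
1\le\gamma^2\sum_{k:(i,j)\in S_k}\|Y_k(0)e_j\|^2.
\]
The $m$ sums involve disjoint sets of nodes. Adding them gives $m\le\gamma^2$.
\end{proof}

\begin{lem}\label{lem:grid}
For a cover by $a_1\times a_2$ blocks, $F(E)=E$ has a realization of cost $\sqrt{2(a_1+a_2)}$ and slack $\sqrt{a_1+a_2}$, in which $z$ has dimension $(a_1+a_2)n$.
\end{lem}
\begin{proof}
Node $(i,j)$ has variables $(\xi_{ij},\xi'_{ij})$ and the constraint $\xi'_{ij}=\sqrt{a_1}E_{ij}\xi_{ij}$, where $E_{ij}$ is its block. Define $\T$ by $\xi_{ij}=x_j/\sqrt{a_1}$ and $w_i=\sum_j\xi'_{ij}$. When all constraints hold, $w=Ex$, $\|\xi\|=\|x\|$ and
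\[
\|\xi'\|^2=\sum_j\|E_{\cdot j}x_j\|^2\le\|x\|^2.
\]
So (R1) holds with $\alpha=\sqrt2$.

Let $x=0$, and let $(f,g)$ be $z$ minus its projection onto $\V(E)$. Then $\|f\|^2+\|g\|^2=\delta^2$, $\xi=0$ and $\xi'_{ij}=g_{ij}-\sqrt{a_1}E_{ij}f_{ij}$. Each block and each block row of $E$ is a contraction. Therefore
\[
\|w\|\le\sqrt{a_2}\|g\|+\sqrt{a_1}\|f\|,\qquad\|z\|\le\|g\|+\sqrt{a_1}\|f\|.
\]
Both are at most $\sqrt{a_1+a_2}\,\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}
(i) Lemmas \ref{lem:grid} and \ref{lem:flow} give a flow of polynomial dimension and rate $\gtrsim\sigma^2/(a_1+a_2)$. A column meets $a_1$ blocks and a row meets $a_2$. So $\Gamma^2\ge\max\{a_1,a_2\}$ by Lemma \ref{lem:line}, and Theorem \ref{thm:gen}(i) applies.

(ii) Suppose that $S_k^A$ meets $m_k$ rows and $m_k'$ columns. Then $m_km_k'\ge|S_k^A|$, and
\[
\sum_k(m_k+m_k')\ge2\sum_k\sqrt{|S_k^A|}\ge\frac{2n^2}{\sqrt s}.
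\]
One of the $2n$ rows and columns therefore meets at least $n/\sqrt s$ of the sets $S_k^A$. These sets are disjoint, so Lemma \ref{lem:line} gives $\Gamma^2\ge n/\sqrt s$. Theorem \ref{thm:gen}(i) gives the upper bound. For attainment, use blocks of side at most $\lfloor\sqrt s\rfloor$ and apply (i) with $a_1=a_2=\lceil n/\lfloor\sqrt s\rfloor\rceil$. This number lies between $2$ and $3n/\sqrt s$.

(iii) Use Lemma \ref{lem:grid} with $a_1=a_2=n$, and give the variables of each position to one of its holders. Lemma \ref{lem:flow} gives $r^*\gtrsim\sigma^2/n$. Under the additional hypothesis, Lemma \ref{lem:line} gives $\Gamma^2\ge n$, and Theorem \ref{thm:gen}(i) applies. \hfill$\Box$

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}
Write $E=2\hat E+(E-2\hat E)$. By Lemmas \ref{lem:rules} and \ref{lem:table}, this map has a realization of cost $12p+2$ and slack $6p$ for every cover. Lemma \ref{lem:flow} gives $r^*\gtrsim\sigma^2/p^2$. With Theorem \ref{thm:block}(iii), this proves the first statement.

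In the Random Partition, one node holds all of $C$ with probability at most $2^{1-n^2}$. Let $n\ge4$ and $q=\min\{p,\lfloor\sqrt n\rfloor\}$. By Theorem \ref{thm:gen}(i), it suffices to prove that $\Gamma(S^A)\ge q/40$ with probability tending to one.

{\bf Step 1:} We construct a family of contractions. Choose $q$ disjoint groups of $\lfloor p/q\rfloor$ nodes each. Let $N_g$ be the indicator matrix of the entries of $A$ held by group $g$. An entry belongs to a given group with probability $\theta\in[\frac1{2q},\frac1q]$. By the Chernoff bound, every $N_g$ has at least $n^2/(4q)$ ones, except with probability at most $\sqrt n\exp(-n^{3/2}/16)$.

For $t\in\{\pm1\}^q$, the matrix $N(t)=\sum_gt_gN_g$ has independent entries in $[-1,1]$, with mean $\theta\sum_gt_g$. For fixed unit vectors $x,x'$, Hoeffding's inequality gives
\[
\Pr\big(|x^T(N(t)-\mathbb EN(t))x'|\ge4\sqrt n\big)\le2e^{-8n}.
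\]
The unit sphere has a $1/4$-net of size at most $9^n$, and the norm of a matrix is at most twice the largest absolute value of its bilinear form on this net. So $\|N(t)-\mathbb EN(t)\|\le8\sqrt n$ for all $t$, except with probability at most $2\cdot162^ne^{-8n}$, which tends to zero. Fix a partition outside both exceptional events.

Let $\mathcal M$ be the set of sign vectors with $\lfloor q/2\rfloor$ or $\lfloor q/2\rfloor+1$ positive entries. For $t\in\mathcal M$ we have $|\sum_gt_g|\le2$, and hence $\|N(t)\|\le2n/q+8\sqrt n\le10n/q$. Thus $E_t=qN(t)/(10n)$ is a contraction.

{\bf Step 2:} We bound the cost $\gamma$ of any local factorization. Let $t^g$ be $t$ with its $g$-th sign reversed, and let $h=n^{-1/2}(1,\dots,1)^T$. Let $W_{[g]},Y_{[g]}$ stack the factors of the nodes in group $g$. If $t,t^g\in\mathcal M$, then $E_t$ and $E_{t^g}$ differ only at these nodes, and
\[
\frac1{20}\le|h^T(E_t-E_{t^g})h|\le\|W_{[g]}(E_t)h\|\,\|Y_{[g]}(E_{t^g})h\|.
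\]
Each $t\in\mathcal M$ has at least $q/2$ such indices $g$. Sum over these pairs $(t,g)$. The map $(t,g)\mapsto(t^g,g)$ permutes them, so the Cauchy--Schwarz inequality gives
\[
\frac{q|\mathcal M|}{40}\le\Big(\sum_{t\in\mathcal M}\|W(E_t)h\|^2\Big)^{1/2}\Big(\sum_{t\in\mathcal M}\|Y(E_t)h\|^2\Big)^{1/2}\le|\mathcal M|\gamma.
\]
Hence $\Gamma(S^A)\ge q/40$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:dir}}\label{app:dir}
(i) Assume $\|O\|=1$ and $r>0$. Fix $u$, and let $\Phi$ be the transition matrix of $\dot y=-(L(t)+R(t)J)y$. Taking $c=0$ and $y^*=0$ in \eqref{eq:beta} gives $\|O\Phi(t,t_0)\|\le\beta e^{-r(t-t_0)}$. A constant $y^0\in\Sg$ solves this differential equation with the added input $R(t)Jy^0$. Hence
\[
Oy^0=O\Phi(t,0)y^0+\Theta_tJy^0,\qquad\Theta_t=\int_0^tO\Phi(t,t_0)R(t_0)\,dt_0,\qquad\|\Theta_t\|\le\beta/r.
\]
Let $\Theta$ be a limit point of $\Theta_t$ as $t\to\infty$. Then $\Omega(u)=J\Theta^T$ satisfies \eqref{eq:wit} with $\omega=\beta/r$. Lemma \ref{lem:extract} gives the claim.

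(ii) In each of these cases, the upper bound on $r^*$ came from Theorem \ref{thm:gen}(i) and the lower bound came from Lemma \ref{lem:flow}. So the flow of that lemma has $\mu^2\asymp r^*\asymp\sigma^2/\Gamma^2$. By (i), it remains to attain a rate of order $\mu$. Consider
\[
\dot y=-N^T\nu-J\lambda,\qquad\dot\nu=Ny-\mu\nu,\qquad\dot\lambda=Jy-Qc-\mu\lambda.
\]
Store each component of $\nu$ at a node involved in the corresponding row of $N$. The flow then runs over $\G$. It has the form \eqref{eq:genflow}, with the local constraints $Jy=Qc$ and $J\lambda=0$, with $\nu$ unconstrained, and with $R(y,\nu,\lambda)=(\lambda,0,-y)$. Its subspace $\Sg$ is $\ker N\times\{0\}\times\{0\}$. So it solves \eqref{eq:syl} with the same overhead as before.

The matrix $\col\{N,J\}$ has full column rank, and its singular values are at least $\mu$. Its singular value decomposition splits the error dynamics orthogonally into scalar systems of rate $\mu$ and planar systems
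\[
\dot\xi_1=-d\,\xi_2,\qquad\dot\xi_2=d\,\xi_1-\mu\xi_2,\qquad d\ge\mu.
\]
The function $\phi=\xi_1^2+\xi_2^2-(\mu/d)\xi_1\xi_2$ satisfies $\dot\phi=-\mu\phi$ and $\frac12\|\xi\|^2\le\phi\le\frac32\|\xi\|^2$. Hence \eqref{eq:beta} holds with $r=\mu/2$ and $\beta=\sqrt3$. \hfill$\Box$

\end{document}
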